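\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ht}{\mathbf{H}^t}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\ns}[1]{\|#1\|_{\Sigma}}
\newcommand{\is}[1]{\langle #1\rangle_{\Sigma}}

\title{A Short Proof of the Bernstein--von Mises Theorem for\\
Nonparametric Conditional Moment Restriction Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

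\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{K23} proved a Bernstein--von Mises theorem for quasi-posteriors built from a
Gaussian process prior and a nonparametric conditional moment restriction. We give a
short, self-contained proof. It compares the quasi-posterior directly with the conjugate
posterior of the linearized model, and it uses no empirical process theory, small ball
estimates or preliminary contraction theorem. Nonlinear and discontinuous residuals are
covered, under both mild and severe ill-posedness. The entropy hypothesis of the
original theorem is not needed, and weak convergence improves to convergence in total
variation.
\end{abstract}

\section{Introduction}

Let an unknown function $h_0$ be determined by
\begin{equation}\label{cmr}
\E[\rho(Y,h_0(X))\mid W]=0 ,
\end{equation}
where $\rho$ is a known residual and $W$ is a vector of instruments. A quasi-Bayes
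analysis of (\ref{cmr}) takes a sample criterion $Q_n(h)$ that measures the violation of
the restriction at $h$, and reweights a prior by $\exp(-nQ_n(h)/2)$
\citep{CH03,LJ11,Kato13}. For rescaled Gaussian process priors,
\citet[Theorem 4]{K23} showed that a smooth linear functional of $h$ has an
asymptotically normal quasi-posterior, and found the sampling distribution of its
quasi-posterior mean. Under optimal weighting the two limits coincide, so that credible
intervals are confidence intervals. The purpose of this paper is to prove that theorem
more simply.

The original proof has two stages. The first is a contraction theorem. It rests on a
bracketing maximal inequality, Talagrand's inequality, a matrix Bernstein inequality and
Gaussian small ball estimates. The second expands $Q_n$ uniformly over the contraction
set by two further maximal inequalities, computes a posterior Laplace transform through
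a Cameron--Martin shift, as in \citet{CR15} and \citet{MNP21}, and treats the posterior
mean by a separate uniform integrability argument.

We replace both stages with one weighted $L^1$ comparison between the quasi-likelihood
and its linearization. Two observations make this short. First, the linearized
quasi-likelihood depends on $h$ only through a Gaussian vector of dimension $O(K)$, where
$K$ is the number of first stage basis functions. Completing a square therefore gives
both the normal limit and a lower bound for the normalizing constant. Second, the
sampling error in the linearization need only be small on average under the linearized
posterior. That measure depends on the data, but its density with respect to a nonrandom
measure has second moment $e^{\OP(K)}$, and a $K$-th root removes this factor. An
exponential moment bound at each \emph{fixed} $h$ is thus enough, however irregular the
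map $h\mapsto\rho(Y,h(X))$ may be.

The ingredients have precedents. Approximating a whole posterior by a Gaussian measure is
the classical route in parametric models, and \citet{CH03} use a moment-weighted total
variation norm to handle quasi-posterior means. Nonparametric Gaussian approximations
appear in \citet{Kato13}, for linear instrumental variable models with sieve priors, and
in \citet{SC14}, \citet{SP19} and \citet{S19}. Conjugate calculations for linear
functionals are developed in \citet{KVZ11}, and log-determinant bounds for Gaussian
process normalizing constants in \citet{SKF08}. Integrating a pointwise exponential
inequality against a nonrandom measure is the PAC-Bayesian device
\citep{Z06,C07,SM23}; our reference measure is a localized prior in Catoni's sense. The
use of rescaling to confine the prior to a smoothness ball follows \citet{MNP21} and
\citet{K23}. The stability estimate in Lemma \ref{local}(a) follows \citet{K23} and
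\citet{CP12}.

We know of no earlier proof of the theorem along these lines. \citet{R26} also dispenses
with Laplace transforms, by Stein's method, but differentiates the likelihood, which is
not possible here. The preprint \citet{K23} has been superseded by \citet{K25}, which
also contains a Bernstein--von Mises theorem. Our statement and comparisons refer to the
2023 text; we have not examined the proofs in the later one.

Section \ref{review} records the standard facts that we use. Section \ref{framework}
describes the model, Section \ref{main} states the theorem, and Section \ref{proofs}
proves it.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\Prob)$ norm and
$\E_n$ for a sample average. On a cube $\mathcal X\subset\R^d$, $\Ht$ is the Sobolev
space of order $t$ and $\Ht(M)$ is its closed ball of radius $M$. The relation
$x\lesssim y$ means $x\le Cy$ for all large $n$, with $C$ independent of $n$ and $h$, and
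$x\asymp y$ means $x\lesssim y\lesssim x$.

\section{Review}\label{review}

Fix an orthonormal basis $(e_i)$ of $L^2(\mathcal X)$ and let $f_i$ be the coefficients
of a function $f$. The norm $\|f\|_{\cH^p}^2=\sum_i i^{2p/d}f_i^2$ defines a space
$\cH^p$ with balls $\cH^p(M)$. For $\alpha>0$ and independent standard normal $Z_i$, put
\[
G=\sum_{i\ge1}\sqrt{\lambda_i}\,Z_ie_i,\qquad \lambda_i\asymp i^{-1-2\alpha/d}.
\]
The reproducing kernel Hilbert space $\HH$ of $G$ has norm
$\|f\|_\HH^2=\sum_if_i^2/\lambda_i$, which is equivalent to that of $\cH^{\alpha+d/2}$.
We use two textbook results.

\emph{Gaussian concentration} (\citealp[Theorem 7.1]{L01}; \citealp[Appendix I]{GV17}).
Suppose $G$ is a Gaussian random element of a separable Banach space $\mathbb B$
continuously embedded in $L^2(\mathcal X)$. Then $\E\|G\|_{\mathbb B}^2<\infty$ and $\HH$
embeds continuously in $\mathbb B$. If $q$ is a continuous norm on $\mathbb B$ with
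$q\le c\|\cdot\|_\HH$ on $\HH$, then
\begin{equation}\label{borell}
\Prob\big(q(G)>\E q(G)+cu\big)\le e^{-u^2/2},\qquad u>0 .
\end{equation}

\emph{Nets} \citep[Corollary 4.2.13]{V18}. The unit sphere of a $k$-dimensional Euclidean
space has a $\frac12$-net $\mathcal U$ of at most $5^k$ points. Consequently
\begin{equation}\label{net}
|x|\le 2\max_{u\in\mathcal U}\langle u,x\rangle\qquad\text{for every }x .
\end{equation}

\section{Framework and Assumptions}\label{framework}

\subsection{Model}

The data $\mathcal Z_n$ consist of $n$ independent copies of $(Y,X,W)$, and $\rho$ takes
values in $\R^{d_\rho}$. Abbreviate
\[
\rho_h=\rho(Y,h(X)),\qquad \rho_0=\rho_{h_0},\qquad m(h)=\E[\rho_h\mid W=\cdot\,],
\]
so that (\ref{cmr}) reads $m(h_0)=0$. The leading cases are instrumental variable
regression, with $\rho_h=Y-h(X)$, and its quantile version, in which $\rho_h$ is
$\mathbf 1\{Y\le h(X)\}$ minus the quantile level.

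\subsection{Assumptions}

Assumptions and conditions carry the same numbers as in \citet{K23}, with the parts that
we do not need left out. Remark \ref{compare} gives the comparison. Fix $\kappa\in(0,1]$
and $t>d/2$. A hypothesis involving a radius $M$ is imposed for each $M$, with constants
that may depend on $M$.

\begin{assumption}\label{A1}
$X$ takes values in $\mathcal X$, where its density lies between two positive constants.
\end{assumption}

\begin{assumption}\label{A2}
$\|\rho_h\|<\infty$ for $h\in L^2(X)$. For $h\in\Ht(M)$ with $\|h-h_0\|$ small enough,
$\E[\,|\rho_h-\rho_0|^2\mid W]\le C\|h-h_0\|^{2\kappa}$.
\end{assumption}

\begin{assumption}\label{A3}
$\E[\,|\rho_0|^2\mid W]\le C$. For some $c>0$, $|\rho_h-\rho_{h'}|\le C$ almost surely
whenever $h,h'\in\Ht(M)$ and $\|h-h'\|\le c$.
\end{assumption}

\begin{assumption}\label{A4}
$h_0\in\Ht$ is the only zero of $m$ in $\Ht$, and $\|m(h)-m(h')\|\le C\|h-h'\|$ on
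$\Ht(M)$.
\end{assumption}

\begin{assumption}\label{A5}
The map $m:L^2(X)\to L^2(W,\R^{d_\rho})$ has a Fr\'echet derivative $D$ at $h_0$.
\end{assumption}

\section{Main Results}\label{main}

\subsection{Setup}

Let $b=(b_1,\dots,b_K)'$ be functions of $W$, and let $\Pi$ be the $L^2(\Prob)$ projection
onto their span, applied to each coordinate of a vector-valued function. Given a positive
semidefinite weight $\widehat\Sigma(\cdot)$, which may depend on the data, set
\[
\widehat m(h)=\E_n[\rho_hb']\,(\E_n[bb'])^{-1}b(\cdot),\qquad
Q_n(h)=\E_n\big[\widehat m(h)'\,\widehat\Sigma\,\widehat m(h)\big].
\]
Throughout, $N=K\log n$. The prior $\mu$ is the law of $G/\sqrt N$, and the
quasi-posterior is
\[
d\mu(h\mid\mathcal Z_n)=\frac{\ell(h)\,d\mu(h)}{\int\ell\,d\mu},\qquad
\ell(h)=e^{-nQ_n(h)/2}.
\]

\begin{condition}\label{C1}
$G$ is a Gaussian random element of $\Ht$.
\end{condition}

\begin{condition}\label{C2}
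$\E[bb']$ is invertible and $\sup_w|(\E[bb'])^{-1/2}b(w)|\le C\sqrt K$. Moreover,
$\sup_{h\in\Ht(M)}\|(I-\Pi)m(h)\|\to0$ as $K\to\infty$.
\end{condition}

The next conditions are local. For some fixed $\epsilon>0$ and $\gamma\in(0,\alpha)$, let
\[
\Omega(M)=\{h\in\Ht(M)\cap\cH^{\alpha-\gamma}(M):\|h-h_0\|\le\epsilon\}.
\]

\begin{condition}[Link]\label{C3}
On $\Omega(M)$, $\sum_i\sigma_i^2(h-h_0)_i^2\le C\|D(h-h_0)\|^2$. Here either
$\sigma_i\asymp i^{-\zeta/d}$ with $\zeta\ge0$ (the mild case), or
$\sigma_i\asymp\exp(-Ri^{\zeta/d})$ with $R,\zeta>0$ (the severe case).
\end{condition}

\begin{condition}[Curvature]\label{C4}
On $\Omega(M)$, $\|D(h-h_0)\|\le C\|m(h)\|$.
\end{condition}

From now on the first stage dimension is
\begin{equation}\label{Kn}
K=K_n=\max\{j:\sqrt{j/n}\le\sigma_jj^{-\alpha/d}\}.
\end{equation}
Its order, and the definition of the rate $\delta_n$, are as follows:
\[
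\begin{array}{lll}
\text{mild case:}&K\asymp n^{d/(2\alpha+2\zeta+d)},&
\delta_n=n^{-\alpha/(2\alpha+2\zeta+d)}\sqrt{\log n}\,;\\[3pt]
\text{severe case:}&K\asymp(\log n)^{d/\zeta},&
\delta_n=(\log n)^{-\alpha/\zeta}\sqrt{\log\log n}\,.
\end{array}
\]

\begin{condition}[Approximation]\label{C5}
$\|(I-\Pi)m(h)\|\lesssim\sigma_{K+1}K^{-\alpha/d}$ for $h\in\Ht(M)\cap\cH^\alpha(M)$ with
$\|h-h_0\|\le\epsilon$.
\end{condition}

\subsection{Inference}

The functional of interest is $\mathbf L(h)=\E[\Phi(X)h(X)]$, where $\Phi\in L^2(X)$.
Define
\[
\Theta_n(M)=\big\{h\in\Ht(M)\cap\cH^{\alpha-\gamma}(M):
\|m(h)\|\le M\sqrt{N/n},\ \|h-h_0\|\le M\delta_n\big\}.
\]

\begin{condition}\label{C6}
$KN/\sqrt n\to0$, $\ \sqrt{KN}\,\delta_n^\kappa\to0$, and
\[
\sqrt{nN}\sup_{h\in\Theta_n(M)}\big\|\Pi\{m(h)-D(h-h_0)\}\big\|\to0 .
\]
\end{condition}

\begin{condition}\label{C7}
$\sup_w\|\widehat\Sigma(w)-\Sigma(w)\|_{op}=\oP(1/N)$ for a nonrandom symmetric
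$\Sigma(\cdot)$, and the eigenvalues of $\Sigma(W)$ lie almost surely between two
positive constants.
\end{condition}

Equip $L^2(W,\R^{d_\rho})$ with the inner product $\is{u,v}=\E[u'\Sigma v]$. Its norm is
equivalent to $\|\cdot\|$. Let $D^*$ be the adjoint of $D$ for this inner product.

\begin{condition}\label{C8}
$\Phi=D^*\psi$, where $\psi=D\tilde\Phi$ for some $\tilde\Phi\in\HH$, and
$\|(I-\Pi)\psi\|+\|(I-\Pi)(\Sigma\psi)\|=o(N^{-1/2})$.
\end{condition}

\begin{theorem}[Bernstein--von Mises]\label{bvm}
Let Assumptions \ref{A1}--\ref{A5} and Conditions \ref{C1}--\ref{C8} hold, and let
$h_0\in\cH^p$ with $p\ge\alpha+d/2$. Write $\bar h$ for the quasi-posterior mean.
\begin{enumerate}
\item[(i)] The quasi-posterior law of $\sqrt n\,\mathbf L(h-\bar h)$ converges in
probability to $\mathcal N(0,\E[\psi'\Sigma\psi])$, in total variation and hence weakly.
\item[(ii)] $\sqrt n\,\mathbf L(h_0-\bar h)=\sqrt n\,\E_n[\rho_0'\Sigma\psi]+\oP(1)
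\rightsquigarrow\mathcal N(0,\E[\psi'\Sigma\rho_0\rho_0'\Sigma\psi])$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cover}
Suppose in addition that $\Sigma(W)=\E[\rho_0\rho_0'\mid W]^{-1}$ and $\Phi\ne0$. For
$\beta\in(0,1)$, let $c_n$ be the quasi-posterior $(1-\beta)$-quantile of
$|\mathbf L(h-\bar h)|$. Then $\Prob(|\mathbf L(h_0-\bar h)|\le c_n)\to1-\beta$.
\end{corollary}

\begin{remark}[Relation to the original statement]\label{compare}
Theorem \ref{bvm} contains Theorem 4 of \citet{K23}. Condition \ref{C1} is a standing
requirement of that paper (its Section 4.1), as is the boundedness of the slack factor in
Condition \ref{C5} (the end of its Section 4.3). The radii of $\Theta_n$ are there taken
to be sufficiently large, and our proof likewise uses Condition \ref{C6} at one large
radius only. If the local conditions come with different $\epsilon$ or $\gamma$, take the
smallest. The original Condition 4.6(ii) includes
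\[
K^2\log K\sqrt{\log n}/\sqrt n\to0,\qquad K\sqrt{\log K\log n}\;\delta_n^\kappa\to0 .
\]
The second limit gives $\sqrt{KN}\delta_n^\kappa\to0$. The first gives $KN/\sqrt n\to0$
in the mild case, where $\log K\asymp\log n$; in the severe case $KN/\sqrt n\to0$ is
automatic. Each of our other hypotheses is a part, or an immediate consequence, of its
namesake.

Among the hypotheses not used are the entropy Condition 4.6(i), the other two limits in
Condition 4.6(ii), the sup-norm modulus in Assumption 2, the higher moment in Assumption
3, and the reverse inequalities in Conditions 4.3 and 4.4.
\end{remark}

\section{Proofs}\label{proofs}

An invertible linear transformation of $b$ changes neither $\widehat m$ nor $\Pi$, so we
take $\E[bb']=I$ and $|b|^2\lesssim K$. Let $V\subset L^2(W,\R^{d_\rho})$ be the range of
$\Pi$, a Euclidean space of dimension $k=d_\rho K$ under $\is{\cdot,\cdot}$. Define the
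following elements of $V$:
\begin{align*}
g(h)&=\sqrt n\,\E_n[\rho_hb']\,b(\cdot), & \xi&=g(h_0), &
\eta(h)&=g(h)-\xi-\sqrt n\,\Pi m(h),\\
v(h)&=\sqrt n\,\Pi D(h-h_0), & z(h)&=\xi+v(h). &&
\end{align*}
Thus $z$ is the linearization of $g$, and $\eta(h)$ is $g(h)-g(h_0)$ minus its
expectation. Since $\Pi f=\E[fb']\,b(\cdot)$, we have
\begin{equation}\label{dual}
\is{u,g(h)}=\sqrt n\,\E_n[\rho_h'\,\Pi(\Sigma u)],\qquad u\in V .
\end{equation}
The linearized quasi-likelihood, its normalizing constant and its posterior are
\[
\ell_0(h)=e^{-\ns{z(h)}^2/2},\qquad \Lambda=\int\ell_0\,d\mu,\qquad
d\nu=\Lambda^{-1}\ell_0\,d\mu .
\]
Let $\bar\nu$ be the measure $\nu$ with $\xi$ replaced by $0$. It does not depend on the
data. Note that $h_0\in\HH$, because $p\ge\alpha+d/2$.

\begin{lemma}[The linearized posterior]\label{gauss}
The following hold uniformly over $\xi\in V$ with $\ns\xi^2\le N$.
\begin{enumerate}
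\item[(a)] $\Lambda\ge e^{-C_0N}$ for a constant $C_0>0$.
\item[(b)] Under $\nu$, every $L^2$-continuous affine function of $h$ is normal. The
variable $\is{z,\Pi\psi}$ has mean $O(N/\sqrt n)$ and variance $\ns{\Pi\psi}^2+O(N/n)$.
\item[(c)] $\int(d\nu/d\bar\nu)^2\,d\bar\nu\le\exp(\ns\xi^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{gauss}]
Regard $F=\sqrt{n/N}\,\Pi D$ as an operator from $\HH$ to $V$, and put
$\Gamma=(I+FF^*)^{-1}$. Under $\mu$ we have $z\sim\mathcal N(w,FF^*)$ with
$w=\xi-\sqrt NFh_0$. Completing the square in an eigenbasis of $FF^*$ gives
\[
\Lambda=(\det\Gamma)^{1/2}\exp\big(-\tfrac12\ns{\Gamma^{1/2}w}^2\big),\qquad
z\sim\mathcal N(\Gamma w,\,I-\Gamma)\ \text{ under }\nu .
\]
Both $\Gamma^{1/2}$ and $\Gamma^{1/2}F$ have operator norm at most one, the latter
because $\Gamma^{1/2}FF^*\Gamma^{1/2}=I-\Gamma$. As $\Pi\psi=\sqrt{N/n}\,F\tilde\Phi$,
\begin{equation}\label{two}
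\ns{\Gamma^{1/2}w}\le(1+\|h_0\|_\HH)\sqrt N,\qquad
\ns{\Gamma^{1/2}\Pi\psi}\le\|\tilde\Phi\|_\HH\sqrt{N/n}.
\end{equation}
Also $\|F\|_{op}^2\lesssim n$, so $-\log\det\Gamma\lesssim k\log n\lesssim N$. This
proves (a).

The mean and variance in (b) are $\is{\Gamma w,\Pi\psi}$ and
$\ns{\Pi\psi}^2-\ns{\Gamma^{1/2}\Pi\psi}^2$, so their orders follow from (\ref{two}).
Under $\mu$, a continuous affine function of $h$ is an affine function of $z$ plus an
independent normal variable. Reweighting by $\ell_0$ changes only the law of $z$ in this
decomposition, so normality is preserved.

For (c), $d\nu/d\bar\nu$ is proportional to $e^{T}$ with $T=-\is{\xi,v}$. Under $\bar\nu$,
$T$ is normal with variance $\is{\xi,(I-\Gamma)\xi}\le\ns\xi^2$, and for a normal
variable $\E e^{2T}/(\E e^T)^2=e^{\operatorname{Var}T}$.
\end{proof}

\begin{lemma}[Sampling error]\label{sample}\leavevmode
\begin{enumerate}
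\item[(a)] $\E\ns\xi^2\lesssim K$.
\item[(b)] $nQ_n(h)=\{1+\oP(1/N)\}\ns{g(h)}^2$, uniformly over all $h$.
\item[(c)] There is $C=C(M)$ such that, for each fixed $h\in\Ht(M)$ and
$0\le s\le\sqrt{n/K}$,
\[
\E\exp(s\ns{\eta(h)})\le5^k\exp(Cs^2\|h-h_0\|^{2\kappa}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{sample}]
(a) Since $\E[\rho_0\mid W]=0$, we have $\E\|\xi\|^2=\E[\,|\rho_0|^2|b|^2]\lesssim K$.

(b) For a fixed bounded function $f$ of $W$, the squared Frobenius norm of
$(\E_n-\E)[fbb']$ has mean at most $\E[f^2|b|^4]/n\lesssim K^2/n$. The operator norm of
this matrix is therefore $\OP(K/\sqrt n)=\oP(1/N)$. Taking $f=1$ gives
$\ns{\sqrt n\,\widehat m(h)-g(h)}\le\oP(1/N)\ns{g(h)}$ for all $h$. Taking for $f$ the
entries of $\Sigma$ gives $\E_n[u'\Sigma u]=\{1+\oP(1/N)\}\ns u^2$ uniformly over
$u\in V$. By Condition \ref{C7}, the same holds for $\E_n[u'\widehat\Sigma u]$. Now set
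$u=\sqrt n\,\widehat m(h)$.

(c) We may assume $h_0\in\Ht(M)$. Cut the segment from $h_0$ to $h$ into a bounded number
of pieces of length at most $c$. Assumption \ref{A3} then gives $|\rho_h-\rho_0|\le C$.
In particular, the bound in Assumption \ref{A2} extends to all $h\in\Ht(M)$. Let $u\in V$
be a unit vector and $f=\Pi(\Sigma u)$, so that $\|f\|\le C$ and $|f|\le C\sqrt K$. By
(\ref{dual}), $2s\is{u,\eta(h)}$ is a sum of $n$ independent copies of
\[
T=2sn^{-1/2}\big\{(\rho_h-\rho_0)'f-\E[(\rho_h-\rho_0)'f]\big\}.
\]
Here $\E T=0$, $|T|\le C$ and $\E T^2\le Cs^2\|h-h_0\|^{2\kappa}/n$. Since
$e^T\le1+T+e^CT^2$, it follows that
$\E e^{2s\is{u,\eta(h)}}\le\exp(C's^2\|h-h_0\|^{2\kappa})$. Sum over the net in
(\ref{net}).
\end{proof}

The last lemma does not involve the data. Let $P$ be the $L^2(\mathcal X)$ projection
onto $e_1,\dots,e_J$, where $J=\lceil n^{d/(2\alpha)}\rceil$, and define
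\[
q(h)=\|h\|_{\Ht}+\|Ph\|_{\Ht}+\|h\|_{\cH^{\alpha-\gamma}}+\|Ph\|_{\cH^\alpha}
+\sqrt n\,\|h-Ph\| .
\]
The truncation is needed because Condition \ref{C5} concerns $\cH^\alpha$, which has
prior probability zero. For constants $M$ and $r>1$, set
\[
B=\{h:q(h)\le M\},\qquad
\Theta=\{h\in B:\sqrt n\,\ns{\Pi m(h)}\le r\sqrt N\}.
\]

\begin{lemma}[Localization]\label{local}
Given $a>0$, there is $M$ such that $h_0\in B$ and $\mu(B^c)\le e^{-aN}$ for large $n$.
For this $M$, any fixed $r>1$ and large $n$:
\begin{enumerate}
\item[(a)] uniformly over $h\in\Theta$,
\[
\|h-h_0\|\lesssim\delta_n,\qquad \|D(h-h_0)\|\lesssim\sqrt{N/n},\qquad
\ns{\sqrt n\,\Pi m(h)-v(h)}=o(N^{-1/2});
\]
\item[(b)] $\ns{v(h)}\ge(r-1)\sqrt N$ for every $h\in B\setminus\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{local}]
The space $\HH$ embeds in $\Ht$ and in $\cH^\alpha$, the map $P$ is a contraction of
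$\HH$, and $J^{-\alpha/d}\le n^{-1/2}$. Hence $q\lesssim\|\cdot\|_\HH$, and in particular
$q(h_0)\lesssim1$. Since $PG$ and $G-PG$ are independent and centered,
$\E\|PG\|_{\Ht}^2\le\E\|G\|_{\Ht}^2<\infty$. Summing eigenvalues gives
\[
\E\|G\|_{\cH^{\alpha-\gamma}}^2\lesssim1,\qquad
\E\|PG\|_{\cH^\alpha}^2\lesssim\log n,\qquad n\,\E\|G-PG\|^2\lesssim1 .
\]
Thus $\E q(G)\lesssim\sqrt N$. As $\mu(B^c)=\Prob(q(G)>M\sqrt N)$, the first claim
follows from (\ref{borell}) on $\mathbb B=\Ht\cap\cH^{\alpha-\gamma}$.

(a) By Condition \ref{C2}, $\sup_\Theta\|m(h)\|\to0$. The ball $\Ht(M)$ is compact in
$L^2$, and on it $m$ is continuous and vanishes only at $h_0$. Hence
$\sup_\Theta\|h-h_0\|\to0$. For large $n$ and $h\in\Theta$, Conditions \ref{C3} and
\ref{C4} therefore apply to $h$, and Condition \ref{C5} applies to $Ph$. By Assumption
\ref{A4} and the maximality of $K$ in (\ref{Kn}),
\[
\|(I-\Pi)m(h)\|\le\|(I-\Pi)m(Ph)\|+C\|h-Ph\|
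\lesssim\sigma_{K+1}K^{-\alpha/d}+n^{-1/2}\lesssim\sqrt{K/n}.
\]
So $\|D(h-h_0)\|\lesssim\|m(h)\|\lesssim\sqrt{N/n}$. Bound the first $j$ coefficients of
$h-h_0$ by Condition \ref{C3}, and the others by $q(h-h_0)\le2M$. This gives, uniformly
in $j$,
\[
\|h-h_0\|\lesssim\sigma_j^{-1}\sqrt{N/n}+j^{-\alpha/d}+n^{-1/2}.
\]
In the mild case take $j=K$. In the severe case take
$j=\lfloor(\log n/(4R))^{d/\zeta}\rfloor$, for which $\sigma_j^{-1}\lesssim n^{1/4}$.
Either way $\|h-h_0\|\lesssim\delta_n$. We have shown that $\Theta\subset\Theta_n(M')$
for a constant $M'$, and Condition \ref{C6} gives the last assertion.

(b) The set $B$ is convex and contains $h_0$, and $m$ is continuous on it. So there is
$\theta\in(0,1)$ such that $h_\theta=h_0+\theta(h-h_0)$ satisfies
$\sqrt n\,\ns{\Pi m(h_\theta)}=r\sqrt N$. Then $h_\theta\in\Theta$, and (a) gives
$\theta\ns{v(h)}=\ns{v(h_\theta)}\ge(r-1)\sqrt N$.
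\end{proof}

\begin{proof}[Proof of Theorem \ref{bvm}]
If $\psi=0$, then $\Phi=0$ and there is nothing to prove. Assume $\psi\neq0$ and put
\[
S_n=\sqrt n\,\E_n[\rho_0'\Sigma\psi],\qquad U(h)=\sqrt n\,\mathbf L(h-h_0)+S_n .
\]
The summands of $S_n$ are centered and have finite variance by Assumption \ref{A3}. The
theorem will follow from the law of $U$ under $\nu$ and the estimate
\begin{equation}\label{goal}
\Lambda^{-1}\int(1+|U|)\,|\ell-\ell_0|\,d\mu=\oP(1).
\end{equation}
We work on the event that $\ns\xi^2\le N$ and $nQ_n(h)\ge\ns{g(h)}^2/2$ for all $h$. By
Lemma \ref{sample}(a,b), its probability tends to one. Take $a=2C_0+2$, with $C_0$ from
Lemma \ref{gauss}, and then $M$ from Lemma \ref{local}. The constant $r$ is chosen in the
first step.

\begin{enumerate}
\item[$(i)$] \emph{The integral over $\Theta^c$.}
On $B\setminus\Theta$, both $\ns g$ and $\ns z$ are at least $(r-2)\sqrt N-\ns\eta$, by
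the definition of $\Theta$ and by Lemma \ref{local}(b) respectively. Since
$x^2/4\ge\sqrt Nx-N$ for every real $x$,
\[
\max(\ell,\ell_0)\le\exp\big\{(3-r)N+\sqrt N\ns\eta\big\}
\qquad\text{on }B\setminus\Theta .
\]
Lemma \ref{sample}(c) applies with $s=\sqrt N$, because $KN\le n$ for large $n$. It gives
$\E\exp(\sqrt N\ns{\eta(h)})\le e^{C_1N}$ for each $h\in B$, where $C_1$ does not depend
on $r$. Fix $r=a+C_1+3$. Fubini's theorem and Markov's inequality on $B\setminus\Theta$,
together with $\max(\ell,\ell_0)\le1$ on $B^c$, yield
\[
\int_{\Theta^c}\max(\ell,\ell_0)^2\,d\mu\le\int_{\Theta^c}\max(\ell,\ell_0)\,d\mu
=\OP(e^{-aN}).
\]
Also $\int(1+|U|)^2d\mu=\OP(n)$. By Cauchy--Schwarz, Lemma \ref{gauss}(a) and
$N\ge\log n$,
\begin{equation}\label{outside}
\Lambda^{-1}\int_{\Theta^c}(1+|U|)\max(\ell,\ell_0)\,d\mu=\OP(\sqrt n\,e^{-N})=\oP(1).
\end{equation}
In particular, $\nu(\Theta^c)=\oP(1)$.

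\item[$(ii)$] \emph{The law of $U$ under $\nu$.}
Let $x=\sqrt n\,D(h-h_0)$, so that $\sqrt n\,\mathbf L(h-h_0)=\is{x,\psi}$ and
$z=\xi+\Pi x$. By (\ref{dual}) and the symmetry of $\Pi$ in $L^2(\Prob)$, the difference
$\Delta=U-\is{z,\Pi\psi}$ equals
\[
\E\big[x'(I-\Pi)(\Sigma\psi)\big]+\is{\Pi x,(I-\Pi)\psi}
+\sqrt n\,\E_n\big[\rho_0'\{\Sigma\psi-\Pi(\Sigma\Pi\psi)\}\big].
\]
On $\Theta$ we have $\|x\|\lesssim\sqrt N$, so the first two terms are uniformly $o(1)$
by Condition \ref{C8}. The third does not depend on $h$. It has mean zero and variance
at most $C\|\Sigma\psi-\Pi(\Sigma\Pi\psi)\|^2$, which tends to zero by the same
condition. Hence $\sup_\Theta|\Delta|=\oP(1)$.

Under $\nu$, $\Delta$ is normal. A normal law that gives mass at least $3/4$ to $[-c,c]$
has its mean in that interval and standard deviation at most $2c$. Since
$\nu(\Theta^c)=\oP(1)$, we get $\int\Delta^2d\nu=\oP(1)$. Lemma \ref{gauss}(b) and
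$N/\sqrt n\to0$ now show that
\begin{equation}\label{law}
U\sim\mathcal N\big(\oP(1),\ \ns\psi^2+\oP(1)\big)\qquad\text{under }\nu .
\end{equation}

\item[$(iii)$] \emph{The integral over $\Theta$.}
Let
\[
s=\min\{\sqrt{n/K},\ \sqrt K\,\delta_n^{-\kappa}\},\qquad
y(h)=1+\frac{s}{4K}\ns{\eta(h)} .
\]
Condition \ref{C6} gives $K/s=o(N^{-1/2})$. By Lemmas \ref{sample}(c) and \ref{local}(a),
$\E e^{s\ns{\eta(h)}}\le e^{CK}$ for each $h\in\Theta$. Both $\Theta$ and $\bar\nu$ are
nonrandom, so Fubini's theorem gives $\int_\Theta e^{s\ns\eta}d\bar\nu=\OP(e^{CK})$.
Apply Jensen's inequality, then Cauchy--Schwarz with Lemma \ref{gauss}(c), and finally
$\ns\xi^2=\OP(K)$:
\begin{equation}\label{root}
\int_\Theta e^{2y}d\nu
\le e^2\Big(\int_\Theta e^{s\ns\eta/2}\,d\nu\Big)^{1/K}
\le e^2\Big(e^{\ns\xi^2}\int_\Theta e^{s\ns\eta}\,d\bar\nu\Big)^{1/(2K)}=\OP(1).
\end{equation}

On $\Theta$, Lemma \ref{local}(a) gives $\ns z\lesssim\sqrt N$ and
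$\ns{g-z}\le\ns\eta+o(N^{-1/2})\le o(N^{-1/2})\,y$. Write $A=\sqrt{nQ_n}$ and
$A_0=\ns z$. By Lemma \ref{sample}(b) and $y\ge1$, there is $\omega_n=\oP(1)$, not
depending on $h$, such that
\[
(1+A_0)\,|A-A_0|\le\omega_n\,y\qquad\text{on }\Theta .
\]
Now $\ell/\ell_0=e^{(A_0^2-A^2)/2}$. If $A\le A_0$, the exponent lies between $0$ and
$A_0|A-A_0|$. If $A>A_0$, then
\[
0\le1-\ell/\ell_0\le\min\big\{1,\ A_0|A-A_0|+\tfrac12|A-A_0|^2\big\}
\le(1+A_0)|A-A_0| .
\]
In both cases $|\ell/\ell_0-1|\le e^{\omega_ny}-1$, which by convexity is at most
$\omega_ne^y$ once $\omega_n\le1$. By Cauchy--Schwarz, (\ref{law}) and (\ref{root}),
\[
\Lambda^{-1}\int_\Theta(1+|U|)|\ell-\ell_0|\,d\mu
\le\omega_n\int_\Theta(1+|U|)\,e^y\,d\nu=\oP(1).
\]
Together with (\ref{outside}), this proves (\ref{goal}).

\item[$(iv)$] \emph{Conclusion.}
By (\ref{goal}), $\int\ell\,d\mu=\{1+\oP(1)\}\Lambda$, and the total variation distance
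between $\mu(\cdot\mid\mathcal Z_n)$ and $\nu$ is $\oP(1)$. The mean $\bar h$ exists
because $0<\ell\le1$. As $U$ is affine, (\ref{goal}) and (\ref{law}) give
\[
U(\bar h)=\frac{\int U\ell\,d\mu}{\int\ell\,d\mu}
=\frac{\int U\,d\nu+\oP(1)}{1+\oP(1)}=\oP(1).
\]
This says that $\sqrt n\,\mathbf L(h_0-\bar h)=S_n+\oP(1)$, and the central limit theorem
proves part (ii). Finally, $\sqrt n\,\mathbf L(h-\bar h)=U(h)-U(\bar h)$. By (\ref{law}),
its law under $\nu$ is normal with mean $\oP(1)$ and variance $\ns\psi^2+\oP(1)$. Since
$\ns\psi>0$, this law converges in probability to $\mathcal N(0,\ns\psi^2)$ in total
variation. The same then holds under $\mu(\cdot\mid\mathcal Z_n)$, which is part (i).
\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cover}]
Conditioning on $W$ shows that both variances in Theorem \ref{bvm} equal $\ns\psi^2>0$.
Let $Z\sim\mathcal N(0,\ns\psi^2)$. By part (i), $\sqrt n\,c_n$ converges in probability
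to the $(1-\beta)$-quantile of $|Z|$. By part (ii),
$\sqrt n\,|\mathbf L(h_0-\bar h)|\rightsquigarrow|Z|$. Slutsky's lemma completes the
proof.
\end{proof}

\end{document}
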